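\documentclass[reqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbbm 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A Bai--Yin Law for Sample Moment Tensors:\\ TAP Formula and Failure of Universality}
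\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the spherical Hamiltonian $v\mapsto\sum_{i\le n}f(\ip{X_i}{v})$ generated by $n$ samples in $\R^N$ with i.i.d.\ coordinates, where $f$ grows like a power $p>2$. For $f(y)=y^p$ its centered ground state is the injective norm of the error of the $p$-th sample moment tensor. For $p\ge3$ the size of this error was known up to constant factors. We determine it asymptotically.

There are two thresholds, the tail exponent $2p$ and the sample size $N^{p-1}$. Below either one, the longest sample determines the norm. Above both, the norm is asymptotic to $\mathcal E_p\sqrt{N/n}$, where $\mathcal E_p$ is a supremum of Crisanti--Sommers ground state energies. At the thresholds we prove a random TAP-type formula, valid at every temperature.

In contrast with sample covariance matrices and with spin glasses having independent couplings, the constant $\mathcal E_p$ is not universal, even for bounded data. It is determined by the first $2p-2$ moments of the coordinates, and for $p=3$ it leaves the Gaussian value at a finite kurtosis. As an application we find the exact constant in the randomized Dvoretzky theorem for $\ell_p^n$ up to and including the crossover dimension $n^{1/(p-1)}$.
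\end{abstract}

\tableofcontents

\section{Introduction}

The spherical mixed $p$-spin model is a random polynomial on a high-dimensional sphere with independent Gaussian coefficients. Its free energy was predicted by Crisanti and Sommers \cite{CS} and established by Talagrand \cite{Tal} and Chen \cite{Chen}. At zero temperature their formula gives the injective norm of a Gaussian tensor.

The dependence of this value on the law of the couplings is now understood. Sawhney and Sellke \cite{SS} proved that it is universal under $2p$ moments, which extends the Bai--Yin law from Wigner matrices to tensors. Kim \cite{Kim} studied regularly varying couplings of index $\alpha\le2p$. For $\alpha<2p$ an extreme coupling dominates, and for $\alpha=2p$ it competes with the bulk through a one-dimensional TAP-type variational problem.

In statistics and learning, randomness and heavy tails enter through the \emph{data}. The couplings are then sums over samples, and they are dependent. The basic example is the error of the sample moment tensor,
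\begin{equation}\label{eq:Delta}
\Delta_{N,p}:=\Big\|\frac1n\sum_{i=1}^nX_i^{\otimes p}-\bbE X_1^{\otimes p}\Big\|_{\rm inj}
=\max_{|v|=1}\Big|\frac1n\sum_{i=1}^n\ip{X_i}{v}^p-\bbE\ip{X_1}{v}^p\Big|,
\end{equation}
where the $X_i\in\R^N$ have i.i.d.\ standardized coordinates. For $p=2$ and $n/N\to\infty$, a finite fourth moment gives the universal limit $\sqrt{n/N}\,\Delta_{N,2}\to2$ \cite{ChenPan}. For $p\ge3$ and Gaussian data, the order of $\Delta_{N,p}$ is $\sqrt{N/n}+N^{p/2}/n$ \cite{ACS}. To our knowledge, the constant replacing $2$ has not been identified in the literature for any $p\ge3$, and the question of its universality has not been settled.

We answer both questions. Kim's spike/bulk competition reappears, with the same critical exponent $2p$, but two further effects are present. A configuration can align with a whole sample, which produces a spike even for light tails. It can also put macroscopic mass on a few coordinates without using any spike. The non-Gaussian law of these coordinates then changes the covariance of the Gaussian field seen by the others, and for $p\ge3$ this can raise the energy.

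\smallskip\noindent
\textbf{A conceptual summary.}
For coordinates with tail exponent $\alpha$, the picture is as follows.
\begin{itemize}[leftmargin=2em]
\item \emph{Extremal regime} ($\alpha<2p$ or $n\ll N^{p-1}$): $n\Delta_{N,p}\sim\max_i|X_i|^p$.
\item \emph{Bulk regime} ($\alpha>2p$ and $n\gg N^{p-1}$): $\Delta_{N,p}\sim\mathcal E_p\sqrt{N/n}$. The constant takes its Gaussian value for random signs, and is arbitrarily large for other bounded laws.
\item \emph{Critical regime} ($\alpha=2p$ or $n\asymp N^{p-1}$): one variational formula describes the competition among large entries, single samples, localized coordinates and the bulk.
\item This formula holds at all temperatures and for general potentials of polynomial growth.
\end{itemize}

\smallskip\noindent
\textbf{Related work and connections.}

\smallskip
\textbf{Moments of marginals and Dvoretzky's theorem.}
Bounds on \eqref{eq:Delta} and its analogue with absolute values, up to constants or logarithms, appear in \cite{GR,ALPT,Ver,Zhi,ACS}. These works allow dependent coordinates, which we do not. Separating the few largest values of $|\ip{X_i}{v}|$ from the rest is a standard device there. Paouris, Valettas and Zinn \cite{PVZ} bounded the distortion of a random $N$-dimensional section of $\ell_p^n$, and their bounds change form at $N\asymp n^{1/(p-1)}$. Pellegrino and Teixeira \cite{PT} obtain a limiting distortion from a localization theorem for the empirical $p$-th moment of uniform directions. Their result is the closest precedent for our extremal regime. For heavy-tailed covariance matrices, see \cite{ABP}.

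\smallskip
\textbf{Projection pursuit and empirical risk.}
For fixed $N$ and Gaussian data, maximal skewness and kurtosis converge to maxima of Gaussian fields on the sphere \cite{KT}. For Gaussian data with $n\asymp N$, the values of $\sum_if(\ip{X_i}{v})$ reachable by efficient algorithms are studied in \cite{MZ,HSS}. Montanari and Saeed \cite{MS} prove universality of empirical risk minimization over parameter sets whose marginals are asymptotically Gaussian. Our results show that on the whole sphere the remaining directions can decide the answer.

\smallskip
\textbf{Methods from spin glass theory.}
The form of our variational problem comes from \cite{Kim} and from Subag's analysis of spherical bands \cite{Sub}. Covering the sphere by subexponentially many patterns of large coordinates is an idea of \cite{SS}, and the Lindeberg method for free energies goes back to \cite{CH,Cha}. The main new estimate is Proposition~\ref{prop:intermediate}. It removes all intermediate scales under the borderline tail condition, where $f(\ip{X_1}{v})$ may have infinite variance.

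\section{Model, normalization, and main results}\label{sec:model}

\subsection{The spherical model generated by a sample}

Let $\nu$ be a fixed law with mean $0$ and variance $1$, and let $x,x_1,x_2,\dots$ be independent with law $\nu$. Let $X$ be an $n\times N$ matrix with i.i.d.\ entries of law $\nu$ and rows $X_i$. Put $y_i(v):=\ip{X_i}{v}$. Throughout,
\[
N\to\infty,\qquad n=n(N),\qquad L:=\log n\le N^{o(1)} .
\]
We write $|\cdot|$ for the Euclidean norm, $S_N$ for the \emph{unit} sphere of $\R^N$, and $\mu_N$ for its uniform probability measure. ``With high probability'' (w.h.p.) means with probability tending to one.

\begin{defn}[Potentials]
Let $p>2$ be real. A \emph{potential of order $p$} is a locally Lipschitz $f:\R\to\R$ such that $|f'(y)|\le C(1+|y|)^{p-1}$ a.e.\ and $f(y)/|y|^p\to\kappa_\pm\in\R$ as $y\to\pm\infty$. We set $f_\infty(y):=\kappa_\pm|y|^p$ for $\pm y\ge0$.
\end{defn}

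With $B_N:=(nN)^{1/(2p)}$, define
\[
\Sigma^f(v):=\sum_{i=1}^n\big(f(y_i(v))-\bbE f(y_1(v))\big),
\qquad
H_N^f(v):=\frac{\Sigma^f(v)}{\sqrt{nN}}=\frac{\Sigma^f(v)}{B_N^p}.
\]
The free energy and ground state energy of $H:S_N\to\R$ are
\[
F_{N,\beta}(H):=\frac1{\beta N}\log\int e^{\beta NH}\,\dd\mu_N,
\qquad F_{N,\infty}(H):=\max_{S_N}H .
\]

\subsection{The tail condition and the two extremal scales}

For $\alpha>2$, we say that $(\mathrm T_\alpha)$ holds if $\sup_{t>0}t^\alpha\,\bbP(|x|>t)<\infty$. A single sample contributes order one to $H_N^f(v)$ when $|y_i(v)|\asymp B_N$. This can be caused by the typical length $\sqrt N$ of a row or by one large entry. Accordingly, put
\[
\theta_N:=\frac{\sqrt N}{B_N}=\Big(\frac{N^{p-1}}n\Big)^{1/(2p)},
\]
and let $\zeta^N=(\zeta^N_r)_{r\ge1}$ list the entries of $X/B_N$ by decreasing absolute value, followed by zeros. We view $\zeta^N$ in the space $c_0$ of null sequences with the supremum norm.

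Under $(\mathrm T_{2p})$ we have $\bbE\#\{r:|\zeta^N_r|>t\}\le Ct^{-2p}$, so $\zeta^N$ is tight in $c_0$. If $t^{2p}\bbP(\pm x>t)\to c_\pm$, then $\zeta^N\Rightarrow\zeta$, where $\zeta$ lists the points of a Poisson process giving mean $c_\pm t^{-2p}$ to $\pm(t,\infty)$ \cite{Res}. When $c_+=c_-=0$ this means $\zeta=0$.

\subsection{Gaussian free energy and slice mixtures}

Let $\Xi$ be the set of series $\xi(t)=\sum_{k\ge1}\gamma_k^2t^k$ with $\gamma_k\ge0$ and $\xi'(1)<\infty$. Let $G_\xi$ be the centered Gaussian field on $S_N$ with covariance $N^{-1}\xi(\ip v{v'})$. For $\beta\in(0,\infty]$ set
\[
\cP_\beta(\xi):=\lim_{N\to\infty}\bbE F_{N,\beta}(G_\xi).
\]
This is the Crisanti--Sommers value, recalled in Section~\ref{sec:background}. Below, $z_0,z,z_t$ are standard Gaussians, $z$ and $z_t$ are jointly Gaussian with correlation $t$, and all other variables are independent.

\begin{defn}[Slice mixture]\label{def:slice}
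For $u\in\ell_2$ and $|u|^2\le q<1$, let
\[
W:=\sum_ru_rx_r+\sqrt{q-|u|^2}\,z_0,\qquad h(z):=f\big(W+\sqrt{1-q}\,z\big),
\]
and define $\xi^f_{u,q}(t):=\bbE\,\Cov\big(h(z),h(z_t)\,\big|\,W\big)$.
\end{defn}

Write $\xi^f(t):=\xi^f_{0,0}(t)=\Cov(f(z),f(z_t))$. If $u=0$ or $\nu$ is Gaussian, the slice mixture is the usual shifted covariance
\[
\eta_q(t):=\xi^f(q+(1-q)t)-\xi^f(q).
\]
In general it depends on $\nu$. It does not depend on the order of the entries of $u$.

\subsection{The TAP functional}

\begin{defn}
For $\theta\ge0$, $\zeta\in c_0$ and $\beta\in(0,\infty]$, let
\begin{equation}\label{eq:Phi}
\Phi^f_\beta(\theta,\zeta):=\sup_{\substack{u,a\in\ell_2\\ |u|^2+|a|^2\le q<1}}
\Big\{\frac1{2\beta}\log(1-q)+\cP_\beta\big(\xi^f_{u,q}\big)+\sum_{r\ge1}f_\infty(\zeta_ru_r+\theta a_r)\Big\},
\end{equation}
where the supremum is over $(u,a,q)$ and the first term is zero for $\beta=\infty$.
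\end{defn}

\subsection{Main theorems (moment tensors and general potentials)}

\begin{thm}[Sample moment tensors]\label{thm:tensor}
Let $p\ge3$ be an integer and $f(y)=y^p$.

\smallskip\noindent\emph{(i) Extremal regime.}
Suppose that $(\mathrm T_{2p})$ holds and $n=o(N^{p-1})$, or that $\bbP(|x|>t)$ is regularly varying of index $-\alpha_0$ with $p<\alpha_0<2p$ and $N\le n\le N^{O(1)}$. Then
\[
n\Delta_{N,p}=(1+o_\bbP(1))\max_{i\le n}|X_i|^p .
\]

\noindent\emph{(ii) Bulk regime.}
If $t^{2p}\bbP(|x|>t)\to0$ and $N^{p-1}=o(n)$, then in probability
\[
\sqrt{n/N}\,\Delta_{N,p}\longrightarrow\mathcal E_p(\nu):=\sup_{|u|^2\le q<1}\cP_\infty\big(\xi^f_{u,q}\big).
\]

\noindent\emph{(iii) Critical regime.}
If $(\mathrm T_{2p})$ holds and $\theta_N\to\theta\in[0,\infty)$, then
\[
\sqrt{n/N}\,\Delta_{N,p}=\Phi^f_\infty(\theta,\zeta^N)+o_\bbP(1).
\]

\noindent\emph{(iv) Sharpness.}
Suppose that $\bbE|x|^p<\infty$, $\theta_N\to\theta<\infty$ and $n(N+1)=O(n(N))$. Then $\sqrt{n/N}\,\Delta_{N,p}$ converges in probability to a finite constant if and only if $t^{2p}\bbP(|x|>t)\to0$.
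\end{thm}

Parts (ii) and (iii) are zero-temperature cases of our main result.

\begin{thm}[General potentials: TAP formula]\label{thm:main}
Let $f$ be a potential of order $p>2$. Assume $(\mathrm T_{2p})$ and $\theta_N\to\theta\in[0,\infty)$. Then, for every $\beta\in(0,\infty]$,
\[
F_{N,\beta}(H_N^f)=\Phi^f_\beta(\theta,\zeta^N)+o_\bbP(1).
\]
If moreover $t^{2p}\bbP(\pm x>t)\to c_\pm$, then $F_{N,\beta}(H_N^f)\Rightarrow\Phi^f_\beta(\theta,\zeta)$.
\end{thm}

\begin{rem}[Gaussian data]
Let $\nu$ be Gaussian, $N^{p-1}/n\to\lambda^2$ with $\lambda\ge0$, and $\kappa=\max\{\kappa_+,\kappa_-,0\}$. The limit is then
\begin{equation}\label{eq:gauss}
\sup_{0\le q<1}\Big\{\frac1{2\beta}\log(1-q)+\cP_\beta(\eta_q)+\kappa\lambda q^{p/2}\Big\}.
\end{equation}
This has the form of the critical formula in \cite{Kim}, with the Fr\'echet variable replaced by a deterministic ratio. In Theorem~\ref{thm:main} we use no result of \cite{Kim}.
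\end{rem}

\begin{thm}[Universality and its failure]\label{thm:univ}
Let $p\ge3$ be an integer, $f(y)=y^p$ and $\mathcal E_p^{\rm G}:=\cP_\infty(\xi^f)$. Assume $(\mathrm T_{2p})$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $\mathcal E_p(\nu)$ depends only on the first $2p-2$ moments of $\nu$. It equals $\mathcal E_p^{\rm G}$ if $\nu$ is symmetric and $\bbE x^{2k}\le\bbE z^{2k}$ for all $k\le p-1$.
\item $\mathcal E_p(\nu)^2\ge(p/e)\,\bbE x^{2p-2}$. In particular, $\mathcal E_p$ is unbounded on symmetric three-point laws.
\item For $p=3$ there is $m_*\in(3,15]$ such that $\mathcal E_3(\nu)=\mathcal E_3^{\rm G}=\cP_\infty(9t+6t^3)$ if and only if $\bbE x^4\le m_*$. If $\bbE x^4\ge15$, then
\[
\mathcal E_3(\nu)=3\max_{0\le q\le1}\sqrt{(1-q)\big(3+(\bbE x^4-3)q^2\big)} .
\]
\item There is $\lambda_p\in(0,\infty)$ such that, for Gaussian data with $N^{p-1}/n\to\lambda^2$, the limit of $\sqrt{n/N}\,\Delta_{N,p}$ equals $\mathcal E_p^{\rm G}$ if and only if $\lambda\le\lambda_p$.
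\end{enumerate}
\end{thm}

\begin{cor}[Random sections of $\ell_p^n$]\label{cor:dvo}
Fix a real $p>2$ and suppose $N^{p-1}/n\to\lambda^2\in[0,\infty)$. Let $\mathsf D$ be the ratio of the maximum to the minimum of $\|\cdot\|_p$ on the Euclidean unit sphere of a Haar-random $N$-dimensional subspace of $\R^n$. Put $m_p=\bbE|z|^p$ and $f(y)=|y|^p/(pm_p)-y^2/2$. Then, in probability,
\[
\sqrt{n/N}\,(\mathsf D-1)\longrightarrow\cP_\infty(\xi^f)+\sup_{0\le q<1}\Big\{\cP_\infty(\eta_q)+\frac{\lambda}{pm_p}\,q^{p/2}\Big\}.
\]
\end{cor}

For $p=4$ one finds $\xi^f(t)=t^4/6$. For small $\lambda$ the limit is therefore $2/\sqrt6$ times the ground state energy of the pure spherical $4$-spin model.

\begin{rem}[Scope]
The results concern the leading order, for i.i.d.\ coordinates and $\log n\le N^{o(1)}$. We do not determine the asymptotics when the tail exponent is exactly $2p$ and $t^{2p}\bbP(|x|>t)$ is unbounded.
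\end{rem}

\section{Background: Parisi theory and empirical processes}\label{sec:background}

Constants $c,C>0$ may depend on $p,\nu,f,\theta$ and may change from line to line.

\subsection{Parisi/Crisanti--Sommers formula}

Let $\xi\in\Xi$ be a polynomial. Then the limit $\cP_\beta(\xi)$ exists, $\cP_\infty(\xi)=\lim_{\beta\to\infty}\cP_\beta(\xi)$, and for $\beta<\infty$,
\[
\cP_\beta(\xi)=\frac1{2\beta}\inf_\chi\Big\{\beta^2\int_0^1\xi'(t)\chi(t)\,\dd t+\int_0^{\hat q}\frac{\dd t}{\int_t^1\chi}+\log(1-\hat q)\Big\}.
\]
The infimum is over nondecreasing right-continuous $\chi:[0,1]\to[0,1]$ with $\chi(\hat q)=1$ for some $\hat q<1$. See \cite{Tal,Chen}, and \cite[Theorem 1.3]{SS} for the version with a linear term. By \cite{ChenSen,JT},
\begin{equation}\label{eq:GS}
\cP_\infty(\xi)=\frac12\inf_\phi Q_\xi(\phi),\qquad
Q_\xi(\phi):=\xi'(0)\phi(0)+\int_0^1\Big(\xi''\phi+\frac1\phi\Big),
\end{equation}
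over positive, continuous, concave, nonincreasing $\phi$ on $[0,1]$. One has $\cP_\infty(\xi)\le\sqrt{\xi'(1)}$, with equality when $\xi''(1)\le\xi'(1)$ \cite{ChenSen}.

On $\Xi$ we use the metric $d(\xi,\tilde\xi)^2:=\sum_kk(\gamma_k-\tilde\gamma_k)^2$.

\begin{lem}\label{lem:P}
Let $\beta\in(0,\infty]$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The limit $\cP_\beta$ exists on $\Xi$, uniformly on each set $\{\sum k^2\gamma_k^2\le C\}$. It is $1$-Lipschitz for $d$ and nondecreasing in each $\gamma_k$. Also $0\le\cP_\beta\le\cP_\infty$, and $\cP_\beta\to\cP_\infty$ pointwise.
\item If $\xi\ne0$ and $\eta_q(t)=\xi(q+(1-q)t)-\xi(q)$, then $\cP_\infty(\eta_q)\le\cP_\infty(\xi)-q\,\xi(1)/(4\cP_\infty(\xi))$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Build all fields as $\sum_k\gamma_kG_{t^k}$ from the same independent pure fields. Since $1-t^k\le k(1-t)$, the increments of $G_\xi-G_{\tilde\xi}$ have variance at most $d(\xi,\tilde\xi)^2|v-v'|^2/N$. By Sudakov--Fernique, its expected maximum is at most $d(\xi,\tilde\xi)$. So $\xi\mapsto\bbE F_{N,\beta}(G_\xi)$ is $1$-Lipschitz for all $N$ and $\beta$. The convergence statements follow because polynomials are dense and the given sets are compact. Monotonicity and nonnegativity follow from Jensen's inequality.

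(b) By truncation we may take $\xi$ polynomial. Given $\phi$, put $\tilde\phi(t)=\phi(q+(1-q)t)/(1-q)$. Then
\[
Q_{\eta_q}(\tilde\phi)=\xi'(q)\phi(q)+\int_q^1\Big(\xi''\phi+\frac1\phi\Big)\le Q_\xi(\phi)-\frac q{\phi(0)} .
\]
Concavity gives $\phi(t)\ge(1-t)\phi(0)$, hence $Q_\xi(\phi)\ge\xi(1)\phi(0)$. Now take a minimizing sequence in \eqref{eq:GS}.
\end{proof}

\subsection{Tails of marginals and continuity of the slice mixtures}

For independent centered $Z_j$ of total variance at most one and any $r,t>0$, the Fuk--Nagaev inequality \cite{FN} gives $\bbP(|\sum Z_j|>t)\le\sum\bbP(|Z_j|>t/r)+2(er/t^2)^r$. Thus under $(\mathrm T_\alpha)$,
\begin{equation}\label{eq:FN}
\bbP\Big(\Big|\sum_jv_jx_j\Big|>t\Big)\le C\big(\|v\|_\infty^{\alpha-2}\,t^{-\alpha}+t^{-\alpha-1}\big),\qquad |v|\le1,\ t\ge1 .
\end{equation}

Let $\hat h_k$ be the coefficients of the function $h$ of Definition~\ref{def:slice} in the orthonormal Hermite basis. They depend on $W$. By Mehler's formula, $\xi^f_{u,q}$ has coefficients $\gamma_k=\|\hat h_k\|_{L^2}$. Consequently
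\[
\sum_kk\gamma_k^2=\bbE h'(z)^2,\qquad \sum_kk(k-1)\gamma_k^2=\bbE h''(z)^2\quad\text{for smooth }f.
\]
Under $(\mathrm T_{2p})$, \eqref{eq:FN} bounds the first sum uniformly in $(u,q)$. So $\xi^f_{u,q}\in\Xi$ and $\cP_\beta(\xi^f_{u,q})\le C$. For any coupling of two such functions $h,\tilde h$, the triangle inequality in $L^2$ gives
\begin{equation}\label{eq:dcont}
d\big(\xi^f_{u,q},\xi^{\tilde f}_{\tilde u,\tilde q}\big)^2\le\bbE\big(h'(z)-\tilde h'(z)\big)^2 .
\end{equation}
If $f'$ and $f''$ are bounded, then $\xi^f_{u,q}$ is therefore continuous in $(u,q)$ and stays in one of the compact sets of Lemma~\ref{lem:P}(a).

\subsection{Uniform deviations over half-spaces}

From now on fix
\[
\eps:=\frac1{48p},\qquad k_0:=\lceil N^{3\eps}\rceil .
\]
Call a vector \emph{sparse} if it has at most $N^{2\eps}$ nonzero coordinates. Let $\psi(s):=\sqrt{s\log(e/s)}$ on $[0,1]$ and $\psi(s):=1$ for $s>1$. This function is concave, nondecreasing and subadditive. Put
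\[
\pi_{v,v'}(t):=\bbP\big(\min\{y_1(v),y_1(v')\}\le t<\max\{y_1(v),y_1(v')\}\big).
\]

We use the relative deviation theorem of Li, Long and Srinivasan \cite{LLS}, in the form given in \cite{HS}. Let $P_n$ be the empirical measure of $n$ samples from $P$, and consider a class of sets of VC dimension at most $V$. If $s,\tau,\delta\in(0,1)$ and $n\ge Cs^{-2}\tau^{-1}(V\log(e/\tau)+\log(1/\delta))$, then with probability at least $1-\delta$ every set $A$ in the class satisfies $|P_n(A)-P(A)|\le s\max\{P(A),\tau\}$.

\begin{lem}\label{lem:VC}
Let $n\ge N$. W.h.p., for all Lipschitz $g$ with compactly supported derivative and all $t\ge0$,
\begin{align}
|\Sigma^g(v)-\Sigma^g(v')|&\le C\int|g'(s)|\Big(\sqrt{nV}\,\psi(\pi_{v,v'}(s))+VL\Big)\dd s,\label{eq:VC}\\
\#\{i:|y_i(v)|>t\}&\le C\big(n\bbP(|y_1(v)|>t)+VL\big).\label{eq:count}
\end{align}
These bounds hold with $V=N$ for all $v,v'\in\R^N$, and with $V=N^{2\eps}L$ for all sparse $v,v'$.
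\end{lem}

\begin{proof}
The sets $\{w:\ip w{v'}\le s<\ip wv\}$ form a class of VC dimension $O(V)$ in both cases. Apply the theorem with $\tau=2^{-k}$, $\delta=e^{-kV}$ and relative error $(CVk2^k/n)^{1/2}$, for every $k\ge1$ for which this error is below $1$. The last such $k$ has $2^{-k}\le CVL/n$. Thus with probability at least $1-2e^{-V}$, all sets of the class satisfy
\[
n|P_n(A)-P(A)|\le C\big(\sqrt{nV}\,\psi(P(A))+VL\big).
\]
Integration against $g'$ gives \eqref{eq:VC}, since $g(y)-g(y')=\int g'(s)(\1_{y>s}-\1_{y'>s})\,\dd s$. For \eqref{eq:count}, take the pairs $(\pm v,0)$ and use $\psi(s)\le C\sqrt{L\max\{s,1/n\}}$.
\end{proof}

\section{Proof of the main theorems}\label{sec:proof}

We first show that $H_N^f$ is uniformly close to the sum of a Hamiltonian with bounded potential and a term involving boundedly many samples. We then evaluate the bounded part on slices where the second term is constant.

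\subsection{Spike/bulk split of the data matrix}

In this subsection $n\ge N$, $(\mathrm T_\alpha)$ holds for some $\alpha\in(p,2p]$, and $B$ is any scale with
\begin{equation}\label{eq:scale}
B\ge c\sqrt N,\qquad nNB^{-\alpha}\le N^{1/8},\qquad \max_{i,j}|X_{ij}|=O_\bbP(B).
\end{equation}
In Theorem~\ref{thm:main} these hold with $\alpha=2p$ and $B=B_N$. An entry is a \emph{spike} if its absolute value exceeds $M:=BN^{-6\eps}$. Let $\bar X$ be $X$ with the spikes replaced by zero. A subscript $S\subset[n]$ selects rows, and $\mathbf 1=(1,\dots,1)\in\R^N$.

\begin{lem}[Almost orthogonal rows]\label{lem:rows}
For every deterministic unit vector $v$,
\begin{equation}\label{eq:onedir}
\bbP\big(|\ip{\bar X_1}v|>BN^{-\eps}\big)\le2\exp(-cN^{5\eps}).
\end{equation}
W.h.p.\ the following hold, uniformly over $|S|\le3k_0$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item No row or column contains two spikes.
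\item $\max_i|\ip{\bar X_i}{\mathbf 1}|\le BN^{1/2-\eps}$ and $\|\bar X_S\bar X_S^\top-NI\|=o(B^2)$.
\item $\max_i|X_i|^2=N+\max_{i,j}X_{ij}^2+o(B^2)$ and $\|X_S\|^2\le\max_i|X_i|^2+o(B^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $|\bbE\bar X_{11}|\le1/M$ and $\bbE\bar X_{11}^2=1-o(1)$. So $\ip{\bar X_1}v$ has mean $O(N^{6\eps})$ and variance at most one, and its summands are bounded by $M$. Bernstein's inequality gives \eqref{eq:onedir}, and hence the first part of (b).

The expected number of spikes is at most $CN^{1/8+12p\eps}=CN^{3/8}$. Two of them share a row or column with probability $O(N^{-1/4})$. This proves (a).

The summands of $\ip{\bar X_i}{\bar X_{i'}}$ are bounded by $M^2$ and have variance at most $M^2$. By Bernstein's inequality, the sum deviates from its mean by more than $B^2N^{-4\eps}$ with probability at most $2\exp(-cN^{4\eps})$. This permits a union bound over $i,i'$. The mean is $N(1-o(1))$ if $i=i'$ and $O(N^{12\eps})$ otherwise. Since $k_0N^{-4\eps}\to0$, (b) follows.

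By (a), restoring the spikes changes each off-diagonal entry of the Gram matrix by at most $2M\max|X_{ij}|$, which is $O(B^2N^{-4\eps})$ w.h.p. It adds to each diagonal entry the square of the spike in that row, if any. This gives (c).
\end{proof}

The variable $R:=1+\max_i|X_i|/B$ is tight, and $\|X_S\|\le RB$ for $|S|\le3k_0$. Hence for fixed $\delta>0$, w.h.p.,
\begin{equation}\label{eq:few}
\#\{i:|y_i(v)|>\delta B\}\le R^2/\delta^2<k_0\qquad\text{for all }v\in S_N .
\end{equation}

\subsection{Order statistics of the marginals}

Let $y_k^*(v)$ be the $k$-th largest of the $|y_i(v)|$, with $y_k^*=0$ for $k>n$. The important feature of the next bound is the gain for flat vectors.

\begin{lem}\label{lem:order}
Assume $(\mathrm T_\alpha)$ with $\alpha>p$, let $n\ge N$, and put $D:=\sqrt N+(nN)^{1/\alpha}$. W.h.p., for all $|v|\le1$ and all $k$,
\[
y_k^*(v)\le CL^3\Big(\frac D{\sqrt k}+1+\Big(\frac nk\Big)^{1/\alpha}\|v\|_\infty^{1-2/\alpha}\Big).
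\]
Consequently, for all $m\ge k_0$,
\begin{equation}\label{eq:middle}
\sum_{k_0<k\le k_0+m}y_k^*(v)^p\le CL^{3p}\Big(D^pk_0^{1-p/2}+m+m\Big(\frac nm\Big)^{p/\alpha}\|v\|_\infty^{p-2p/\alpha}\Big).
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: Frobenius norms of blocks.}
Let $\tilde X=X-X'$, where $X'$ is an independent copy. Its entries are symmetric and satisfy $(\mathrm T_\alpha)$. W.h.p.\ none exceeds $LD$ in absolute value. For a block with $k$ rows and $s$ columns, let $e_t$ count the entries of absolute value above $t$.

Apply the Chernoff bound to each of the at most $n^{k+s}$ blocks, to each full column and to each full row. W.h.p., for all blocks and all dyadic $t\in[1,LD]$,
\[
e_t\le C\min\big\{kst^{-\alpha}+(k+s)L,\ \ s(nt^{-\alpha}+L),\ \ k(Nt^{-\alpha}+L)\big\}.
\]
The squared Frobenius norm $\mathcal F^2$ of the block is at most $ks+4\sum_tt^2e_t$. If $s\ge k$, the third bound gives $\mathcal F^2\le CL^3kD^2$. If $s<k$, put $t_0=(ns/k)^{1/\alpha}$, and use the first bound for $t\le t_0$ and the second for $t>t_0$. This gives $\mathcal F^2\le CL^3(ks+kt_0^2+sD^2)$. In both cases,
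\[
(k+s)\mathcal F^2\le CL^3\big(ksD^2+k^2s+k^2(ns/k)^{2/\alpha}\big).
\]

\emph{Step 2: sign vectors.}
Let $\sigma\in\{0,\pm1\}^n$ and $\tau\in\{0,\pm1\}^N$ have $k$ and $s$ nonzero entries. There are at most $(2n)^{k+s}$ such pairs. Condition on the absolute values of the entries of $\tilde X$. By Hoeffding's inequality, w.h.p.\ all pairs satisfy $|\ip\sigma{\tilde X\tau}|\le C\sqrt{(k+s)L}\,\mathcal F$. Therefore
\begin{equation}\label{eq:signs}
|\ip\sigma{\tilde X\tau}|\le CL^2k\Big(\Big(\frac D{\sqrt k}+1\Big)s^{1/2}+\Big(\frac nk\Big)^{1/\alpha}s^{1/\alpha}\Big).
\end{equation}
For any pair chosen as a function of $X$, Chebyshev's inequality gives $|\ip\sigma{X'\tau}|\le2\sqrt{ks}$ with conditional probability at least $3/4$. So \eqref{eq:signs} also holds w.h.p.\ for $X$, with a larger constant.

\emph{Step 3: general vectors.}
Let $v_s^*$ be the decreasing rearrangement of $(|v_j|)$. Then $v=\sum_s(v_s^*-v_{s+1}^*)\tau_s$, where $\tau_s$ is a sign vector with $s$ nonzero entries. For $0<b\le1/2$, summation by parts gives
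\[
\sum_s(v_s^*-v_{s+1}^*)s^b\le\sum_{s\le N}\min\{\|v\|_\infty,s^{-1/2}\}\,s^{b-1}.
\]
This is at most $CL$ for $b=1/2$, and at most $C\|v\|_\infty^{1-2/\alpha}$ for $b=1/\alpha$. Let $\sigma$ carry the signs of the $k$ largest coordinates of $Xv$. Then $ky_k^*(v)\le\ip\sigma{Xv}$, which proves the first claim. Summing $p$-th powers gives \eqref{eq:middle}, since $2<p<\alpha$.
\end{proof}

\subsection{Negligibility of the intermediate scales}

Through Section~\ref{sec:TAP} we assume the hypotheses of Theorem~\ref{thm:main} and write $B=B_N$. Thus $\alpha=2p$, $D\le CB$ and $n/N\ge cN^{p-2}$.

Given $K\ge2$, choose $f_0$ with $f_0(0)=f(0)$ and $f_0'\in C_c^\infty(-K,K)$ such that $g:=f-f_0$ satisfies
\begin{equation}\label{eq:g}
\int_{-K}^K|g'|^2\le K^{-3}.
\end{equation}
Then $\int_{-K}^K|g'|\le2/K$, and $g'=f'$ outside $[-K,K]$. For $\delta>0$ put
\[
\varphi_\delta(y):=f_\infty\big(\operatorname{sgn}(y)(|y|-\delta)_+\big),\qquad
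A_\delta(v):=\sum_{i=1}^n\varphi_\delta\big(y_i(v)/B\big).
\]
Let $\iota:=\min\{1,p-2\}$. Since $|f_\infty(y)-\varphi_\delta(y)|\le C\delta^\iota|y|^{p-\iota}$ and $p-\iota\ge2$,
\begin{equation}\label{eq:soft}
\sum_r|f_\infty(b_r)-\varphi_\delta(b_r)|\le C\delta^\iota|b|^{p-\iota},\qquad b\in\ell_2 .
\end{equation}
The maps $b\mapsto\sum_r\varphi_\delta(b_r)$ and $b\mapsto\sum_rf_\infty(b_r)$ are $C\rho^{p-1}$-Lipschitz on the ball of radius $\rho$ in $\ell_2$.

\begin{prop}\label{prop:intermediate}
For fixed $K$ and $\delta$, with $C$ independent of both,
\[
\sup_{S_N}\big|H_N^f-H_N^{f_0}-A_\delta\big|\le C\big(K^{-1/4}+R^p\delta^\iota\big)+o_\bbP(1).
\]
\end{prop}

A direct use of \eqref{eq:VC} fails here, because under $(\mathrm T_{2p})$ every dyadic scale contributes at least a constant to the bound. We treat the large coordinates of $v$ separately. They have small VC dimension, and the increment caused by the other coordinates has a lighter tail.

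\begin{proof}
Write $v=u+w$, where $u$ keeps the coordinates with $|v_j|>N^{-\eps}$. Then $u$ is sparse, $\|w\|_\infty\le N^{-\eps}$, and $y_1(u)$ and $y_1(w)$ are independent for fixed $v$. Let $g_T$ be $g$ with its argument clipped to $[-T,T]$, and let $g^T:=g-g_T$. Define $T_0\le T_1$ by
\[
T_0^p=L^{-2}\sqrt{n/N},\qquad T_1^p=\sqrt n .
\]
Then $T_0\ge N^c>K$ for large $N$, and $nT_0^{-p}=L^2B^p$. Decompose
\begin{align*}
g(y_i(v))&=g_{T_1}(y_i(u))+\big[g_{T_0}(y_i(v))-g_{T_0}(y_i(u))\big]+\rho_i,\\
\rho_i&:=g^{T_1}(y_i(u))+g^{T_0}(y_i(v))-g^{T_0}(y_i(u)).
\end{align*}
All estimates below hold uniformly in $v$ on the events of Lemmas~\ref{lem:VC}, \ref{lem:rows} and \ref{lem:order}.

\emph{Step 1: the sparse part.}
Use \eqref{eq:VC} for the pair $(u,0)$ with $V=N^{2\eps}L$. By \eqref{eq:FN}, $\psi(\pi_{u,0}(t))\le C\sqrt L\,(1+|t|)^{-p}$ for $|t|\le T_1$. Therefore
\[
|\Sigma^{g_{T_1}}(u)|\le C\big(L^{3/2}\sqrt{nV}+VL\sqrt n\big)=o(B^p).
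\]

\emph{Step 2: the increment below $T_0$.}
Use \eqref{eq:VC} for the pair $(v,u)$ with $V=N$. The term $VL$ contributes at most $CNLT_0^p=CB^p/L$. The range $|t|\le K$ contributes at most $CB^p/K$. On a shell $T\le|t|\le2T$ with $T=2^jK\le T_0$, independence and \eqref{eq:FN} give
\begin{align*}
\frac1{2T}\int_{T\le|t|\le2T}\pi_{v,u}(t)\,\dd t
&\le\frac1{2T}\bbE\Big[|y_1(w)|\big(\1_{|y_1(u)|\ge T/2}+\1_{|y_1(w)|\ge T/2}\big)\Big]\\
&\le C\big(T^{-2p-1}+N^{-\eps}T^{-2p}\big).
\end{align*}
By concavity of $\psi$, the shell contributes at most $CB^p(T^{-1/2}\sqrt{\log T}+N^{-\eps/2}\sqrt L)$. There are $O(L)$ shells, so
\[
|\Sigma^{g_{T_0}}(v)-\Sigma^{g_{T_0}}(u)|\le\big(CK^{-1/4}+o(1)\big)B^p .
\]

\emph{Step 3: the remainder away from the largest terms.}
The derivative bound on $g$ gives
\begin{equation}\label{eq:rho}
|\rho_i|\le C|y_i(u)|^p\1_{|y_i(u)|>T_1}+C|y_i(w)||y_i(u)|^{p-1}\1_{|y_i(u)|>T_0/2}+C|y_i(w)|^p\1_{|y_i(w)|>T_0/2}.
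\end{equation}
Hence, for fixed $v$,
\[
n\bbE|\rho_1|\le Cn\big(T_1^{-p}+T_0^{-p-1}+N^{-\eps}T_0^{-p}\big)=o(B^p).
\]
Let $S_0$ be the union of the index sets of the $k_0$ largest coordinates, in absolute value, of $Xu$, $Xw$ and $Xv$. By the sparse case of \eqref{eq:count}, fewer than $k_0$ indices have $|y_i(u)|>T_1$. So the first term of \eqref{eq:rho} vanishes outside $S_0$.

Let $S_1$ be the set of $i\notin S_0$ with $\max\{|y_i(u)|,|y_i(w)|\}>T_0/2$. By \eqref{eq:count}, $|S_1|\le m:=CNL^4$. Then \eqref{eq:middle} yields
\[
\sum_{i\in S_1}|y_i(u)|^p\le L^CB^p,\qquad
\sum_{i\in S_1}|y_i(w)|^p\le L^CB^p\big(k_0^{1-p/2}+\sqrt{N/n}+N^{-\eps}\big)\le N^{-c}B^p .
\]
H\"older's inequality and \eqref{eq:rho} now give $\sum_{i\notin S_0}|\rho_i|=o(B^p)$.

\emph{Step 4: the largest terms.}
We have $|\rho_i-g(y_i(v))|\le CT_1^p$ and $k_0T_1^p=o(B^p)$. For every $s>0$ there is $C_{s,K}$ with $|g(y)-f_\infty(y)|\le s|y|^p+C_{s,K}$. Since $|X_{S_0}v|\le RB$, it follows that
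\[
B^{-p}\sum_{i\in S_0}\rho_i=\sum_{i\in S_0}f_\infty(y_i(v)/B)+o_\bbP(1).
\]
By \eqref{eq:few}, $S_0$ contains every index contributing to $A_\delta(v)$. An application of \eqref{eq:soft} finishes the proof.
\end{proof}

\subsection{The bulk free energy on slices}

Fix $\beta<\infty$ and $f_0$ as above. Constants may now depend on both. Put
\[
\Psi(u,q):=\frac1{2\beta}\log(1-q)+\cP_\beta\big(\xi^{f_0}_{u,q}\big).
\]
Let $J\subset[N]$, let $E\supset\R^J$ be a subspace of dimension at most $\sqrt N$, and let $m\in E$. Write $m_J$ for the restriction of $m$ to $J$ and $P_E$ for the orthogonal projection. The associated \emph{cell} is
\[
\cC(J,E,m):=\Big\{v\in S_N:\ |P_Ev-m|\le N^{-1},\ \max_{j\notin J}|v_j|\le N^{-\eps}\Big\}.
\]
Let $F(H;\cC):=(\beta N)^{-1}\log\int_\cC e^{\beta NH}\dd\mu_N$.

\begin{prop}[Parisi value on a cell]\label{prop:slice}
Fix $q_0<1$ and $s>0$. There is $c>0$ such that, for large $N$ and every deterministic cell with $|m|^2\le q_0$, the following hold with probability at least $1-e^{-cN}$:
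\begin{align*}
F(H_N^{f_0};\cC)&\le\Psi(m_J,|m|^2)+s,\\
F(H_N^{f_0};\cC)&\ge\Psi(m_J,|m|^2)-s\qquad\text{if }\max_{j\notin J}|m_j|\le\tfrac12N^{-\eps}.
\end{align*}
\end{prop}

\begin{proof}
Put $u=m_J$, $q=|m|^2$, $\xi=\xi^{f_0}_{u,q}$, $N'=\dim E^\perp$ and $\omega(v)=P_{E^\perp}v/|P_{E^\perp}v|$. All errors below are uniform over cells. We may assume $\mu_N(\cC)>0$; Step 3 shows this in the second case. Changing one row changes $F(H_N^{f_0};\cC)$ by at most $C/\sqrt{nN}$. By the bounded differences inequality, it is enough to estimate the expectation.

\emph{Step 1: the covariance.}
For $v,v'\in\cC$ we have $|v_J-u|\le1/N$ and
\[
\ip{v_{J^c}}{v'_{J^c}}=q-|u|^2+(1-q)\ip{\omega(v)}{\omega(v')}+O(1/N).
\]
Replace the coordinates of $X_1$ outside $J$ by standard Gaussians, one at a time. This changes $\bbE f_0(y_1(v))f_0(y_1(v'))$ and $\bbE f_0(y_1(v))$ by at most $C\sum_{j\notin J}(|v_j|+|v_j'|)^3\le CN^{-\eps}$. With $\gamma_0^2:=\Var(\bbE[h(z)\mid W])$, we obtain
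\begin{equation}\label{eq:cov}
\Cov\big(f_0(y_1(v)),f_0(y_1(v'))\big)=\gamma_0^2+\xi\big(\ip{\omega(v)}{\omega(v')}\big)+o(1).
\end{equation}

\emph{Step 2: replacing the samples.}
Write $\beta NH_N^{f_0}=b\sum_iZ_i$, where $b=\beta\sqrt{N/n}\to0$ and $Z_i(v)$ is $f_0(y_i(v))$ minus its mean. Let $Y_i$ be independent centered Gaussian fields with covariance $\gamma_0^2+\xi(\ip{\omega(v)}{\omega(v')})$. Let $Z$ be $Z_i$ or $Y_i$, and let $\langle\cdot\rangle$ be a probability measure on $\cC$ independent of $Z$. Then
\[
\bbE\log\langle e^{bZ}\rangle=\frac{b^2}2\,\bbE\big[\langle Z^2\rangle-\langle Z\rangle^2\big]+O(b^3).
\]
Indeed, for $b\le1$ the third derivative in $b$ is at most $8\langle|Z|^3e^{|Z|}\rangle\langle e^{|Z|}\rangle$ in absolute value, and this has bounded mean. The quadratic term depends only on the covariance of $Z$.

By \eqref{eq:cov}, replacing $Z_i$ by $Y_i$ thus changes the expected logarithm of the partition function by $o(b^2)$. The $n$ replacements cost $o(N)$ in total. The constant field of variance $\gamma_0^2$ does not affect the expectation. Hence
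\[
\bbE F(H_N^{f_0};\cC)=\bbE F(G;\cC)+o(1),
\]
where $G$ is centered Gaussian with covariance $N^{-1}\xi(\ip{\omega(v)}{\omega(v')})$.

\emph{Step 3: the Gaussian computation.}
Let $\hat\cC=\{v\in S_N:|P_Ev-m|\le1/N\}$, which contains $\cC$. Under $\mu_N$, the vector $\omega(v)$ is uniform on the sphere of $E^\perp$ and independent of $P_Ev$. The latter has density proportional to $(1-|\cdot|^2)^{(N'-2)/2}$, so $N^{-1}\log\mu_N(\hat\cC)=\frac12\log(1-q)+o(1)$. Since $N'/N\to1$, Lemma~\ref{lem:P}(a) gives $\bbE F(G;\hat\cC)=\Psi(u,q)+o(1)$. This proves the upper bound.

In the second case, $\cC$ contains $\hat\cC\cap\{\|\omega\|_\infty\le N^{-\eps}/4\}$. The constraint on $\omega$ has uniform measure $1-o(1)$. By rotation invariance in $E^\perp$, its expected Gibbs mass is also $1-o(1)$. So $F(G;\hat\cC)-F(G;\cC)\to0$ in probability. Both terms have variance $O(1/N)$ by Gaussian concentration, and therefore their means differ by $o(1)$.
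\end{proof}

We need cells that depend on a few rows. For $S\subset[n]$ and $J\subset[N]$ of size at most $N^{2\eps}$, let
\[
E_{S,J}:=\operatorname{span}\big(\{\mathbf 1\}\cup\{e_j:j\in J\}\cup\{\bar X_i:i\in S\}\big).
\]
Suppose $m\in E_{S,J}$ is a function of the rows in $S$. Resampling these rows changes $H_N^{f_0}$ by $o(1)$ uniformly and makes it independent of the cell. Hence, w.h.p., \emph{the bounds of Proposition~\ref{prop:slice} hold simultaneously for any family of $e^{o(N)}$ such cells}.

\subsection{Proof of the TAP formula}\label{sec:TAP}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $R$ is tight, we may work on $\{R\le R_0\}$ and let $R_0\to\infty$ at the end. Put $\tilde H:=H_N^{f_0}+A_\delta$ and
\[
\tilde\Phi_\beta(\zeta):=\sup_{|u|^2+|a|^2\le q<1}\Big\{\Psi(u,q)+\sum_r\varphi_\delta(\zeta_ru_r+\theta a_r)\Big\}\ge0 .
\]
The expression in braces is Lipschitz in $\zeta$ on bounded subsets of $c_0$, uniformly in $(u,a,q)$ and $\beta$. The same is true in \eqref{eq:Phi}. We first show that
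\begin{equation}\label{eq:reduced}
F_{N,\beta}(\tilde H)=\tilde\Phi_\beta(\zeta^N)+o_\bbP(1).
\end{equation}
By Lemma~\ref{lem:rows}(a), we can enumerate the rows as $i_1,\dots,i_n$ and the columns as $j_1,\dots,j_N$ so that the $r$-th largest spike, whose value is $B\zeta_r^N$, sits at $(i_r,j_r)$. After the last spike we have $|\zeta^N_r|\le N^{-6\eps}$.

\emph{Step 1: upper bound for $\beta<\infty$.}
To each $v\in S_N$ attach
\[
J=\{j:|v_j|>N^{-\eps}\},\qquad
S=\big\{i:\max\{|\ip{\bar X_i}v|,|\ip{X_i-\bar X_i}v|\}>\delta B/2\big\}.
\]
Then $|J|\le N^{2\eps}$, and $|S|\le CR_0^2/\delta^2$ by Lemma~\ref{lem:rows}(a),(b). There are $e^{o(N)}$ possible pairs $(S,J)$. Write $E=E_{S,J}$.

By \eqref{eq:VC} and \eqref{eq:few}, $\sup|\tilde H|\le C+CR_0^p$. The points with $|P_Ev|^2>q_0$ have total measure at most $e^{o(N)}(1-q_0)^{N/2}$. For $q_0$ close to $1$, their contribution to the partition function is less than $1$, and it can be ignored because $\tilde\Phi_\beta\ge0$. Each remaining $v$ lies in a cell $\cC(J,E,m)$, where $m$ belongs to an $N^{-1}$-net of the ball of radius $\sqrt{q_0}$ in $E$. The total number of these cells is $e^{o(N)}$.

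Fix $(S,J,m)$ and a point $v$ assigned to it. Put $q=|m|^2$, let $u_r=m_{j_r}\1_{j_r\in J}$ for $r\le N$, and let $u_r=0$ for $r>N$. For every $r\le n$,
\begin{equation}\label{eq:spikepart}
\ip{X_{i_r}-\bar X_{i_r}}v/B=\zeta_r^Nu_r+o(1).
\end{equation}
For $i\in S$ we have $\bar X_i\in E$ and $|\ip{\bar X_i}{m_J}|\le M\sqrt{|J|}=o(B)$. So $\bar X_Sv=\bar X_Sm_{J^c}+o(B)$. By Lemma~\ref{lem:rows}(b), $|\bar X_Sm_{J^c}|\le(\theta+o(1))B|m_{J^c}|$. Hence there is a sequence $a$, supported on $\{r:i_r\in S\}$ and not depending on $v$, such that
\[
|a|^2\le|m_{J^c}|^2=q-|u|^2,\qquad
y_{i_r}(v)/B=\zeta_r^Nu_r+\theta a_r+o(1)\quad(i_r\in S).
\]
If $i_r\notin S$, then $|y_{i_r}(v)|\le\delta B$, and $|\zeta^N_ru_r|\le\delta$ by \eqref{eq:spikepart}. Therefore
\[
A_\delta(v)=\sum_r\varphi_\delta(\zeta_r^Nu_r+\theta a_r)+o(1).
\]
Apply the upper bound of Proposition~\ref{prop:slice} and sum over the cells. This gives $F_{N,\beta}(\tilde H)\le\tilde\Phi_\beta(\zeta^N)+o_\bbP(1)$.

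\emph{Step 2: matching lower bound.}
Fix an admissible $(u,a,q)$ with $u,a$ supported on $\{1,\dots,k\}$. If $\theta=0$, we may take $a=0$. Let $S=\{i_1,\dots,i_k\}$, $J=\{j_1,\dots,j_k\}$ and
\[
m:=\sum_{r\le k}u_re_{j_r}+\frac1{\sqrt N}\Big(\sum_{r\le k}a_r\bar X_{i_r}+\sqrt{q-|u|^2-|a|^2}\;\mathbf 1\Big)_{J^c}\in E_{S,J}.
\]
If $\theta>0$, then $B\asymp\sqrt N$. In either case Lemma~\ref{lem:rows}(b) gives $|m|^2=q+o(1)$, and $\max_{j\notin J}|m_j|=O(N^{-6\eps})$. There are at most $(nN)^k=\exp(N^{o(1)})$ possible index lists. We take union bounds over them and treat the lists as deterministic. Proposition~\ref{prop:slice} then gives, for $\cC=\cC(J,E_{S,J},m)$,
\[
F(H_N^{f_0};\cC)\ge\Psi(u,q)-o_\bbP(1).
\]
On $\cC$ we have $y_{i_r}(v)/B=\zeta_r^Nu_r+\theta a_r+o(1)$ for $r\le k$.

The other rows must also be controlled, because $\varphi_\delta$ may be negative. Their spikes lie in columns outside $J$ and contribute $o(B)$ to $y_i(v)$. Let $\mathcal G$ be the Gibbs measure of $H_N^{f_0}$ on $\cC$. Deleting the term of a row $i\notin S$ changes its density by a factor $e^{O(\sqrt{N/n})}\le2$, and the resulting measure is independent of $X_i$. By \eqref{eq:onedir},
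\[
\bbE\,\mathcal G\big(\exists i\notin S:\ |\ip{\bar X_i}v|>BN^{-\eps}\big)\le4n\exp(-cN^{5\eps}).
\]
Here the expectation is restricted to the event, determined by the rows in $S$, that $m$ satisfies the hypotheses of Proposition~\ref{prop:slice}. This bound survives Markov's inequality and the union over index lists. So w.h.p.\ the rows outside $S$ contribute nothing to $A_\delta$ on a set of $\mathcal G$-measure at least $1/2$. Hence
\[
F_{N,\beta}(\tilde H)\ge\Psi(u,q)+\sum_r\varphi_\delta(\zeta^N_ru_r+\theta a_r)-o_\bbP(1).
\]
By continuity, finitely supported $(u,a)$ suffice in the definition of $\tilde\Phi_\beta$. By the Lipschitz property, finitely many triples approximate the supremum uniformly on any compact subset of $c_0$. Since $\zeta^N$ is tight, \eqref{eq:reduced} follows for $\beta<\infty$.

\emph{Step 3: zero temperature.}
We have $\int\pi_{v,v'}=\bbE|y_1(v-v')|\le|v-v'|$. So \eqref{eq:VC} and Jensen's inequality give $|H_N^{f_0}(v)-H_N^{f_0}(v')|\le C\psi(|v-v'|)+o(1)$. By \eqref{eq:few} and Lemma~\ref{lem:rows}(c), $A_\delta$ is $CR_0^p$-Lipschitz on $S_N$. A cap of radius $\rho\le1$ has measure at least $(\rho/3)^N$. Thus
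\[
0\le F_{N,\infty}(\tilde H)-F_{N,\beta}(\tilde H)\le C\psi(\rho)+CR_0^p\rho+\beta^{-1}\log(3/\rho)+o(1).
\]
By Lemma~\ref{lem:P}(a), $\tilde\Phi_\beta\le\tilde\Phi_\infty$ and $\tilde\Phi_\beta\to\tilde\Phi_\infty$ pointwise. The Lipschitz property makes this uniform on compact sets. Taking $\rho=1/\beta$ and $\beta\to\infty$ proves \eqref{eq:reduced} for $\beta=\infty$.

\emph{Step 4: removing the cutoffs.}
The variable $Z=W+\sqrt{1-q}\,z$ has density at most $(1-q)^{-1/2}$, and $\bbP(|Z|>t)\le Ct^{-2p}$. By \eqref{eq:dcont} and \eqref{eq:g},
\[
d\big(\xi^f_{u,q},\xi^{f_0}_{u,q}\big)^2\le(1-q)\bbE g'(Z)^2\le K^{-3}+C\bbE|Z|^{2p-2}\1_{|Z|>K}\le CK^{-2}.
\]
With \eqref{eq:soft}, this gives $|\Phi^f_\beta(\theta,\zeta^N)-\tilde\Phi_\beta(\zeta^N)|\le C(K^{-1}+R_0^p\delta^\iota)$, where $C$ is independent of $K$ and $\delta$. Combine this with \eqref{eq:reduced} and Proposition~\ref{prop:intermediate}, and let $K\to\infty$ and $\delta\to0$. Convergence in law follows from the continuity of $\Phi^f_\beta(\theta,\cdot)$ on $c_0$.
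\end{proof}

\subsection{Moment tensors}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
\emph{Parts (ii) and (iii).}
We have $\sqrt{n/N}\,\Delta_{N,p}=\max_\pm F_{N,\infty}(H_N^{\pm f})$. For odd $p$ the two terms are equal. For even $p$ we have $\Phi^{-f}_\infty\le\Phi^f_\infty$, since $f$ and $-f$ have the same slice mixtures. So Theorem~\ref{thm:main} gives (iii), and (ii) is the case $\theta=0$, $\zeta=0$.

\emph{Part (i) under $(\mathrm T_{2p})$.}
Fix a large $\theta$ and extend the sample to size $n'=\lfloor\theta^{-2p}N^{p-1}\rfloor$. Let $\Delta'$ and $\zeta'$ refer to the larger sample. By (iii),
\[
n'\Delta'/N^{p/2}\le C\theta^{-p}+(1+|\zeta_1'|/\theta)^p+o_\bbP(1),
\]
where $C$ and the bound $\bbP(|\zeta'_1|>t)\le Ct^{-2p}$ do not depend on $\theta$.

For a fixed unit vector and $1<r<2$, a centered sum over at most $n'$ rows has $L^r$ norm $O(n'^{1/r})$, by \eqref{eq:FN} and the von Bahr--Esseen inequality. This is $o(N^{p/2})$ for $r$ close to $2$. Apply it to the added rows at a maximizer for the original sample. This gives $n\Delta_{N,p}\le n'\Delta'+o_\bbP(N^{p/2})$. Apply it next to rows $2,\dots,n$ at $v=X_1/|X_1|$. This gives $n\Delta_{N,p}\ge(1-o_\bbP(1))N^{p/2}$. Finally, Lemma~\ref{lem:rows}(c) yields
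\[
\max_{i\le n'}|X_i|^2=N\big(1+(\zeta_1'/\theta)^2+o_\bbP(1)\big).
\]
Letting $\theta\to\infty$ shows that $n\Delta_{N,p}$ and $\max_{i\le n}|X_i|^p$ are both $(1+o_\bbP(1))N^{p/2}$.

\emph{Part (i) for $\alpha_0<2p$.}
Let $d_N=\inf\{t:\bbP(|x|>t)\le1/(nN)\}$ and $B=\max\{\sqrt N,d_N\}$. Then $d_N=(nN)^{1/\alpha_0+o(1)}$, and $\max|X_{ij}|/d_N$ has a Fr\'echet limit. Fix $\tau\in(0,1/8)$ with
\[
p\tau<\min\{3\eps(p/2-1),\ 2p/\alpha_0-1\}.
\]
Since $n\le N^{O(1)}$, we can choose $\alpha\in(p,\alpha_0)$ with $nNB^{-\alpha}\le N^\tau$. Then $(\mathrm T_\alpha)$ and \eqref{eq:scale} hold, and $D\le2BN^\tau$. Put $T=(n/N)^{1/\alpha}$. By the choice of $\tau$, both $NT^p\le D^pN^{1-2p/\alpha_0}$ and $D^pk_0^{1-p/2}$ are $O(N^{-c}B^p)$.

Write $f=f_T+f^T$ as before. By \eqref{eq:VC} and \eqref{eq:FN},
\[
|\Sigma^{f_T}(v)|\le CL\big(\sqrt{nN}\,T^{p-\alpha/2}+NT^p\big)=2CLNT^p,
\qquad n\bbE|f^T(y_1(v))|\le CNT^p .
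\]
By \eqref{eq:count}, at most $CNL$ indices have $|y_i(v)|>T$. Let $S$ index the $k_0$ largest $|y_i(v)|$. By \eqref{eq:middle}, the indices outside $S$ contribute $o(B^p)$ to $\sum_if^T(y_i(v))$. Since $k_0T^p=o(B^p)$, uniformly in $v$,
\[
\Sigma^f(v)=\sum_{i\in S}y_i(v)^p+o_\bbP(B^p).
\]
By Lemma~\ref{lem:rows}(c), the sum is at most $\max_i|X_i|^p+o_\bbP(B^p)$ in absolute value. If $v$ is the direction of the longest row, the same lemma shows that the other $y_i(v)$, $i\in S$, have total square $o_\bbP(B^2)$. So the bound is attained. It remains to note that $B/\max_i|X_i|$ is tight.

\emph{Part (iv).}
Sufficiency follows from (iii). For necessity, let $X'$ be an independent copy and note that $\bbP(|X_i'|^2\le2N)\ge1/2$. L\'evy's inequality for the symmetric tensors $X_i^{\otimes p}-X_i'^{\otimes p}$ gives
\[
\tfrac12\,\bbP\big(\max_i|X_i|^p>t+(2N)^{p/2}\big)
\le\bbP\big(\max_i\|X_i^{\otimes p}-X_i'^{\otimes p}\|_{\rm inj}>t\big)
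\le4\,\bbP(n\Delta_{N,p}>t/2).
\]
Suppose $\limsup t^{2p}\bbP(|x|>t)>0$. Since $B_{N+1}=O(B_N)$, we have $\limsup_NnN\,\bbP(|x|>sB_N)>0$ for every $s$. As $N^{p/2}=O(B_N^p)$, it follows that $\limsup_N\bbP(\sqrt{n/N}\,\Delta_{N,p}>s)>0$ for every $s$.
\end{proof}

\subsection{Universality, its failure, and random sections}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Gaussian integration by parts shows that $\xi^f_{u,q}$ has coefficients
\[
\gamma_k^2=\frac{(1-q)^k}{k!}\,\bbE\,U_k(W)^2,\qquad U_k(w):=\bbE f^{(k)}\big(w+\sqrt{1-q}\,z\big),\quad1\le k\le p .
\]
Each $U_k^2$ is an even polynomial of degree at most $2p-2$ with nonnegative coefficients.

(i) The first claim is now clear. Under the moment hypothesis, expanding $W^{2k}$ shows that $\bbE W^{2k}\le q^k\bbE z^{2k}$ for $k\le p-1$. So $\xi^f_{u,q}$ is dominated coefficientwise by $\eta_q$. Lemma~\ref{lem:P} gives $\cP_\infty(\xi^f_{u,q})\le\mathcal E_p^{\rm G}$, with equality at $q=0$.

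(ii) Take $q=1-1/p$ and $u=\sqrt q\,e_1$. Then
\[
\mathcal E_p(\nu)^2\ge\gamma_1^2\ge p^2(1-q)q^{p-1}\bbE x^{2p-2}\ge(p/e)\,\bbE x^{2p-2}.
\]
A symmetric law of variance one on $\{0,\pm s\}$ has $\bbE x^{2p-2}=s^{2p-4}$.

(iii) Let $b=\bbE x^4-3$. Then $\bbE W^4=3q^2+b\sum_ru_r^4$, and
\[
\xi^f_{u,q}(t)=9(1-q)\Big(1+2q^2+b\sum_ru_r^4\Big)t+18q(1-q)^2t^2+6(1-q)^3t^3 .
\]
By monotonicity, $\mathcal E_3(\nu)=\sup_q\cP_\infty(\xi_q)$, where $\xi_q(t)=\eta_q(t)+9b_+(1-q)q^2t$. This is continuous and nondecreasing in $b$. Since $d(\xi_q,\eta_q)\le\frac32b_+q^2$, Lemma~\ref{lem:P}(b) shows that it equals $\mathcal E_3^{\rm G}$ when $b_+$ is small.

For $b\ge12$ we have $\xi_q'(1)=9(1-q)(3+bq^2)$ and $\xi_q''(1)=36(1-q)^2$. Hence $\cP_\infty(\xi_q)\le\sqrt{\xi_q'(1)}$, with equality for $q\ge1/4$. The identity
\[
(1-q)(3+bq^2)=3+q\big(bq(1-q)-3\big)
\]
shows, on comparing $q$ with $1-q$ and with $1/2$, that the maximum is attained at some $q\ge1/2$. This proves the explicit formula. For $b>12$ its value exceeds $\sqrt{27}\ge\mathcal E_3^{\rm G}$, so $m_*\le15$.

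(iv) By \eqref{eq:gauss}, the threshold is $\lambda_p=\inf_{0<q<1}q^{-p/2}(\mathcal E_p^{\rm G}-\cP_\infty(\eta_q))$. It is finite, and it is positive by Lemma~\ref{lem:P}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dvo}]
Realize the subspace as the range of a Gaussian matrix $X$. The functions $\pm|y|^p$ and $\pm y^2$ are potentials of order $p$. By Theorem~\ref{thm:main}, $\|Xv\|_p^p/(nm_p)$ and $|Xv|^2/n$ are both $1+O_\bbP(\sqrt{N/n})$, uniformly on $S_N$. Taking logarithms,
\[
\log\frac{\|Xv\|_p}{|Xv|}=\log\frac{(nm_p)^{1/p}}{\sqrt n}+\sqrt{N/n}\;H_N^f(v)+O_\bbP(N/n).
\]
So $\sqrt{n/N}\log\mathsf D=\max H_N^f+\max H_N^{-f}+o_\bbP(1)$. Apply \eqref{eq:gauss} to $f$ and to $-f$. For $-f$ we have $\kappa=0$, and the supremum is attained at $q=0$ by Lemma~\ref{lem:P}(b).
\end{proof}

\begin{rem}[Reading the variational formula]
In \eqref{eq:Phi}, $u$ records the macroscopic coordinates of a configuration, and $a$ records its overlaps with the bulk parts of individual samples. A large entry and the rest of its row act together through $\zeta_ru_r+\theta a_r$. With independent couplings, the bulk energy of a slice depends only on the frozen mass $q$. Here it also depends on $u$, because each frozen coordinate is multiplied by a non-Gaussian variable in every sample. For a quadratic potential only the variance of that variable enters. This is why the effect is absent for covariance matrices and first appears for third moments.
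\end{rem}

\end{document}
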